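\documentclass[american,a4paper,runningheads,envcountsect,envcountsame]{llncs}

\usepackage{babel}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{paralist}
\usepackage{amsmath,amssymb}
\usepackage{mathtools}
\usepackage[hidelinks]{hyperref}

\newtheorem{problm}{Problem}

\newcommand{\K}{\mathbb{K}}
\newcommand{\Scon}{\mathbb{S}}
\newcommand{\abs}[1]{\lvert #1 \rvert}
\DeclareMathOperator{\Ext}{Ext}
\DeclareMathOperator{\Top}{Top}
\DeclareMathOperator{\supp}{supp}
\DeclareMathOperator{\sh}{sh}
\DeclareMathOperator{\DSM}{DSM}
\DeclareMathOperator{\DCM}{DCM}
\DeclareMathOperator{\ESM}{ESM}

\begin{document}

\title{Ordinal Motifs on Concepts: A Quasi-Polynomial Algorithm for
  Every Fixed Split Scale}
\author{Claude}
\date{Autonomous unpublished manuscript}
\titlerunning{Ordinal Motifs on Concepts}
\institute{}
\maketitle

\begin{abstract}
  An ordinal motif explains objects of a formal context by a
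  surjective scale-measure onto a small scale. Deciding whether all
  objects can be explained in this way is NP-complete, already for the
  nominal scale with two values. We ask instead whether the extent of
  \emph{some} concept can be explained. Call a scale split if each of
  its extents is a disjoint union of object extents. All standard
  scales, including crowns, and all their semi-products are split. For
  every fixed split scale we answer the question in quasi-polynomial
  time, on arbitrary contexts. The same bound holds for the global
  problem if the split scale has a value that lies in no proper
  extent. The reason is a new counting theorem: for fixed $q$ and $t$,
  if no extent can be measured onto the contranominal scale of size
  $t$, then the number of partitions of an extent into $q$ extents is
  quasi-polynomial in the size of the context. On such contexts we also
  classify all fixed scales. Extending a partial map to a scale-measure
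  takes quasi-polynomial time if the scale is split and is NP-complete
  otherwise.
\end{abstract}

\section{Introduction}

A concept lattice with thousands of elements can only be understood in
pieces. Hirth, Horn, Stumme and Hanika~\cite{motifs} proposed
\emph{ordinal motifs} as such pieces. The analyst chooses a small scale
with a known meaning, and an occurrence of it is a surjective
\emph{scale-measure}~\cite{fca-book,smeasure} from the data onto the
scale. Occurrences can then be turned into textual
explanations~\cite{explanations}. The approach depends on being able to
find them. When the scale is part of the input, this is
NP-complete~\cite{motifs}, and it is NP-hard for crowns that are as
large as the data~\cite{explanations}.

A motif that is meant to be read by a person is small, so it is natural
to regard the scale as fixed. The two scopes considered
in~\cite{motifs} then lie at opposite extremes. A \emph{local} motif
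may use any set of objects. It can be found by trying one object for
each value of the scale, but such an occurrence says nothing about the
other objects. A \emph{global} motif classifies all objects, and here
fixing the scale does not remove the hardness
(Proposition~\ref{prop:nominal}). We study a scope in between, in which
the motif has to classify all objects of some concept. It yields
statements such as ``the objects with these attributes fall into five
classes that are arranged in a cycle''. We call this a \emph{concept
  motif}. A related option is to keep the global scope and to give the
scale a \emph{rest object}, that is, a value meaning ``none of the
above''. In both cases exponentially many classifications have to be
considered.

Our main result is that both problems can nevertheless be solved in
quasi-polynomial time for every fixed \emph{split} scale
(Theorem~\ref{thm:main}). A scale is split if each extent is a disjoint
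union of object extents. This includes the nominal, ordinal,
interordinal, contranominal and crown scales. No assumption is made on
the data. Hence these problems are not NP-hard, unless the Exponential
Time Hypothesis~\cite{eth} fails. The contrast is already visible for a
fixed nominal scale: it is NP-complete to decide whether a \emph{given}
concept carries the motif, while quasi-polynomial time suffices to
decide whether \emph{some} concept does.

The algorithm rests on a structural alternative. Call a contranominal
concept motif of size $t$ a \emph{$t$-cube}. A context with a $t$-cube
has every scale with at most $t$ objects as a concept motif. For fixed
$q$ and $t$, we prove that a context without a $t$-cube has only
quasi-polynomially many scale-measures into the nominal scale with $q$
values (Theorem~\ref{thm:count}). We also determine exactly when the
absence of cubes helps. On contexts without $t$-cubes, extending a
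partial map to a scale-measure into a fixed scale takes
quasi-polynomial time if the scale is split, and is NP-complete if it
is not (Theorem~\ref{thm:dichotomy}). Finally, a scale with six objects
shows that a rest object alone is not enough for the main result
(Proposition~\ref{prop:six}).

The closest relative of our counting theorem is the bound of Albano and
Chornomaz~\cite{albano}, a form of the Sauer--Shelah
lemma~\cite{sauer,shelah}. It says that a context without a large
contranominal \emph{subcontext} has polynomially many concepts.
Excluding cubes is a much weaker assumption, which puts no restriction
on the concept lattice (Example~\ref{ex:cubefree}). In a matroid, every
independent flat is a cube, and matroids without large independent
flats were studied by Nelson and Norin~\cite{nelson}. Barto and
Mottet~\cite{barto} characterized the finite algebras that receive only
polynomially many homomorphisms. Partitions into two closed sets are
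known as half-spaces. Separation by half-spaces is NP-complete in
general~\cite{seiffarth} and polynomial for the monophonic convexity of
graphs~\cite{elaroussi}. For surjective homomorphisms of relational
structures we refer to the survey~\cite{bkm}. There, Zhuk~\cite{zhuk}
gave a template for which the problem with prescribed values is NP-hard
while the surjective problem is easy, because every instance either has
a trivial solution or can be simplified. Our algorithm has the same
overall shape. One step of the counting proof adapts an argument of
Alon, Hanneke, Holzman and Moran~\cite{ahhm} on partial concept
classes.

\section{Concept Motifs}

We first fix the notation from Formal Concept Analysis. After that we
introduce split scales and the problems to be solved, and we treat
cubes, which are the easy case of the algorithm.

\subsection{Formal Concept Analysis}

We follow Ganter and Wille~\cite{fca-book}. A formal context is a
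triple $\K=(G,M,I)$ with $I\subseteq G\times M$. All contexts are
finite, and we measure the size of $\K$ by
$N\coloneqq\abs{G}+\abs{M}+2$. Logarithms are binary,
$[n]\coloneqq\{1,\dots,n\}$, and \emph{quasi-polynomial} means
$2^{(\log N)^{O(1)}}$. An object $g$ \emph{has} the attribute $m$ if
$(g,m)\in I$ and \emph{lacks} it otherwise. For $Y\subseteq G$ and
$B\subseteq M$, the set $Y'$ consists of the attributes common to all
objects of $Y$, and $B'$ of the objects having all attributes of $B$.
Thus
\begin{equation}\label{eq:closure}
  z\in Y''\iff\text{every attribute that $z$ lacks is lacked by some }
  y\in Y .
\end{equation}
The sets $Y''$ are the \emph{extents}. They form the closure system
$\Ext(\K)$, and the sets $\{g\}''$ are the \emph{object extents}. If
$C$ is an extent, then the extents of the induced subcontext $\K[C,M]$
are the extents of $\K$ that are contained in $C$.

A \emph{scale} $\Scon$ is a context with a nonempty object set
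$G_{\Scon}$. A map $\sigma\colon G\to G_{\Scon}$ is a
\emph{scale-measure} if the pre-image of every extent of $\Scon$ is an
extent of $\K$. In this case
\begin{equation}\label{eq:continuous}
  \sigma(Y'')\subseteq\sigma(Y)''\qquad\text{for all }Y\subseteq G .
\end{equation}
The \emph{standard scales} have the object set $[n]$. For $n\geq2$, the
extents of the nominal scale $\mathbb{N}_n$ are $\emptyset$, $[n]$ and
the singletons. The ordinal scale $\mathbb{O}_n$ has the extents
$[1],\dots,[n]$, the interordinal scale $\mathbb{I}_n$ has all
intervals, and the contranominal scale $\mathbb{B}_n$ has all subsets.
For $n\geq3$, the crown scale $\mathbb{C}_n$ has the extents of
$\mathbb{N}_n$ and the pairs of cyclically consecutive numbers.

For $q\geq2$, a \emph{$q$-coloring} of an extent $C$ is a map
$\chi\colon C\to[q]$ all of whose fibers are extents. Equivalently, it
is a scale-measure from $\K[C,M]$ into $\mathbb{N}_q$. It need not be
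surjective, and its restriction to a smaller extent is again a
$q$-coloring.

\subsection{Split Scales and Motif Problems}

\begin{definition}[concept motif, rest object]
  A scale $\Scon$ is a \emph{concept motif} of $\K$ if, for some
  $C\in\Ext(\K)$, there is a surjective scale-measure from $\K[C,M]$
  onto $\Scon$. An object of $\Scon$ is a \emph{rest object} if it lies
  in no extent other than $G_{\Scon}$.
\end{definition}

In the terms of~\cite{motifs}, a concept motif is given by a surjective
local scale-measure whose domain is an extent. Every object without
attributes is a rest object.

\begin{definition}[split scale]
  The \emph{parts} of an extent $E$ are the maximal object extents
  contained in $E$. A scale is \emph{split} if the parts of each extent
  are pairwise disjoint. We write $q(\Scon)$ for the least $q\geq2$
  such that each extent has at most $q$ parts.
\end{definition}

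The parts of $E$ always cover $E$. If $E$ is a disjoint union of object
extents, then these are its parts. Hence a scale is split iff each
extent is a disjoint union of object extents. In particular, a scale is
split if all singletons are extents.

\begin{problm}[Motif Problems for a Fixed Scale]
  Let $\Scon$ be a fixed scale. The input is a context $\K$, given by
  its incidence table.
  \begin{description}
  \item[$\DSM(\Scon)$:] Is there a surjective scale-measure from $\K$
    onto $\Scon$?
  \item[$\DCM(\Scon)$:] Is $\Scon$ a concept motif of $\K$?
  \item[$\ESM(\Scon)$:] Given in addition a partial map $\pi$ from $G$
    to $G_{\Scon}$, is there a scale-measure from $\K$ into $\Scon$
    that extends $\pi$?
  \end{description}
\end{problm}

The first of these is the problem DSM of~\cite{motifs} with the scale
fixed. All three are in NP, since scale-measures can be verified in
polynomial time~\cite{smeasure}.

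\subsection{Recognizing Cubes}

\begin{definition}[cube]
  For $t\geq2$, a \emph{$t$-cube} of $\K$ is a partition of an extent
  $C$ into nonempty classes $A_1,\dots,A_t$ such that each
  $C\setminus A_i$ is an extent.
\end{definition}

Every union of classes of a cube is an extent. So $\K$ has a $t$-cube
iff $\mathbb{B}_t$ is a concept motif of $\K$.

\begin{proposition}[Cubes]\label{prop:cubes}
  Let $t\geq2$ be fixed.
  \begin{enumerate}[i)]
  \item In polynomial time one can find a $t$-cube of $\K$ or decide
    that there is none.
  \item If $\K$ has a $t$-cube, then every scale $\Scon$ with at most
    $t$ objects is a concept motif of $\K$. If $\Scon$ also has a rest
    object, then there is a surjective scale-measure from $\K$ onto
    $\Scon$.
  \end{enumerate}
\end{proposition}
\begin{proof}
  \begin{enumerate}[i)]
  \item We search for objects $g_1,\dots,g_t$ and attributes
    $m_1,\dots,m_t$ such that each $g_i$ lacks $m_i$, and each object
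    of $C\coloneqq\{g_1,\dots,g_t\}''$ lacks $m_i$ for exactly one $i$.
    If they exist, the sets $C\setminus\{m_i\}'$ form a $t$-cube.

    Conversely, take a $t$-cube $A_1,\dots,A_t$ whose extent $C$ is as
    small as possible. An extent $D\subsetneq C$ cannot meet all
    classes, as it would inherit a $t$-cube. Choose $g_i\in A_i$. Then
    $\{g_1,\dots,g_t\}''=C$. Since $C\setminus A_i$ is an extent, $g_i$
    lacks some $m_i\in(C\setminus A_i)'$. The extent
    $C\cap\{m_i\}'\subsetneq C$ contains all classes other than $A_i$,
    so it is disjoint from $A_i$. Hence the search succeeds.
  \item Take a surjection $C\to G_{\Scon}$ that is constant on each
    class. All pre-images are unions of classes and therefore extents.
    Sending $G\setminus C$ to a rest object does not change the
    pre-image of any proper extent of $\Scon$.\qed
  \end{enumerate}
\end{proof}

It remains to understand contexts without cubes. They need not have few
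concepts, and they may contain large contranominal subcontexts.

\begin{example}\label{ex:cubefree}
  Add to any context an object that has all attributes. This preserves
  the concept lattice up to isomorphism and leaves no cube, since no
  two extents are disjoint.

  For an example that has nontrivial colorings, let $G=\mathbb{F}_2^k$,
  with the affine hyperplanes as attributes. The nonempty extents are
  the affine subspaces, and every map from an affine basis to $[2]$
  extends to a $2$-coloring. Still there is no $3$-cube. The sizes of
  its classes and of their pairwise unions would be powers of two. The
  classes would then have equal size, and their union could not be a
  subspace.
\end{example}

\section{Counting Nominal Scale-Measures}

This section proves the structural result on which our algorithms are
based.

\begin{theorem}[Counting Colorings]\label{thm:count}
  For all $q,t\geq2$ there is a constant $\gamma$ such that the
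  following holds. If a context $\K$ of size $N$ has no $t$-cube, then
  each extent of $\K$ has at most $2^{\gamma\log^{q+4}N}$ many
  $q$-colorings.
\end{theorem}

Suppose that some objects can be colored independently of each other.
They need not form a cube, because their closure may contain further
objects that tie them together. The idea is to select objects whose
colors are certified by as few attributes as possible. By
\eqref{eq:closure}, each object in their closure is then certified by
the same attributes, which gives us control over the whole closure.
Throughout this section $q$ and $t$ are fixed, and implied constants
depend only on them.

\subsection{From Attribute Sets to Cubes}

We begin with the configuration that we are going to look for.

\begin{lemma}[Extracting a Cube]\label{lem:ramsey}
  There is a number $T=T(q,t)$ with the following property. Let $C$ be
  an extent of $\K$, let $b\in[q]$, and let $B_c^i\subseteq M$ for
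  $c\in[q]$ and $i\in[T]$. For $z\in C$ put
  \[
    \Gamma_c(z)\coloneqq\{i\in[T]\mid z\text{ lacks some attribute of }
    B_c^i\}.
  \]
  Then $\K$ has a $t$-cube, provided that
  \begin{enumerate}[a)]
  \item $\Gamma_b(z)\neq\emptyset$ for all $z\in C$,
  \item for all $z\in C$ and $i\in\Gamma_b(z)$ there is a $c$ with
    $\Gamma_c(z)=\{i\}$, and
  \item for each $i\in[T]$ there is a $z\in C$ with
    $\Gamma_c(z)\subseteq\{i\}$ for all $c$.
  \end{enumerate}
\end{lemma}
\begin{proof}
  For $z\in C$ let $\Sigma(z,i)\coloneqq\{c\mid i\in\Gamma_c(z)\}$ and
  $\supp(z)\coloneqq\{i\mid\Sigma(z,i)\neq\emptyset\}$. The \emph{word}
  of $z$ lists the sets $\Sigma(z,i)$ for $i\in\supp(z)$, in increasing
  order of $i$. The word determines the \emph{weight}
  \[
    w(z)\coloneqq\sum_{i\in\Gamma_b(z)}(q+1)^{\abs{\Sigma(z,i)}} .
  \]
  By a) we have $w(z)\geq1$, and by b) we have
  $\abs{\Gamma_b(z)}\leq q$.

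  Let $p\coloneqq t(q+1)^q+t$. For $k\leq p$, label each $k$-subset of
  $[T]$ with the set of words of those objects of $C$ that have exactly
  this support. The number of possible labels depends only on $q$ and
  $k$. We apply Ramsey's theorem for $k=1,\dots,p$ in turn. If $T$ is
  large enough, this gives a set $H\subseteq[T]$ of size $p$ in which
  subsets of equal size have equal labels.

  Among the $z\in C$ with $\supp(z)\subseteq H$, choose one that
  minimizes $\abs{\supp(z)}+t\cdot w(z)$. By c) such objects exist, and
  the minimum is at most $1+t(q+1)^q$. So $k\coloneqq\abs{\supp(z)}$
  satisfies $k+t-1\leq p$. Fix a position in the word of $z$ whose
  letter $\Sigma$ contains $b$. Choose disjoint sets $F,J\subseteq H$
  with $\abs{F}=k-1$ and $\abs{J}=t$ such that each $j\in J$ occupies
  this position in $F\cup\{j\}$. By the choice of $H$, for each
  $j\in J$ there is a $z_j\in C$ with support $F\cup\{j\}$ and the same
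  word as $z$. For $i\in F$ the set $\Sigma_i\coloneqq\Sigma(z_j,i)$
  does not depend on $j$.

  Let $D\coloneqq\{z_j\mid j\in J\}''\subseteq C$ and $y\in D$. From
  \eqref{eq:closure} we obtain
  \[
    \supp(y)\subseteq F\cup J,\qquad
    \Sigma(y,i)\subseteq\Sigma_i\ \ (i\in F),\qquad
    \Sigma(y,j)\subseteq\Sigma\ \ (j\in J).
  \]
  We claim that $\abs{\Gamma_b(y)\cap J}=1$. The indices in $F$
  contribute at most $w(z)-(q+1)^{\abs{\Sigma}}$ to $w(y)$. If
  $\Gamma_b(y)\cap J$ is empty, the indices in $J$ contribute nothing.
  Suppose that it has at least two elements, and let $j$ be any of
  them. For another element $j'$, condition b) gives a $c$ with
  $\Gamma_c(y)=\{j'\}$. Then $c\in\Sigma\setminus\Sigma(y,j)$. So the
  indices in $J$ contribute at most
  $q(q+1)^{\abs{\Sigma}-1}<(q+1)^{\abs{\Sigma}}$. In both cases
  $w(y)\leq w(z)-1$. As $\abs{\supp(y)}\leq k+t-1$, this contradicts
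  the choice of $z$, and the claim follows.

  Thus the sets $A_j\coloneqq\{y\in D\mid j\in\Gamma_b(y)\}$ with
  $j\in J$ partition $D$. We have $z_j\in A_j$, and
  $D\setminus A_j=D\cap(B_b^j)'$ is an extent.\qed
\end{proof}

\subsection{Witnesses and Records}

Let $\chi$ be a $q$-coloring of $G$, let $g\in G$ and let
$c\neq\chi(g)$. A \emph{witness} for $(\chi,g,c)$ is an attribute that
all objects of color $c$ have and that $g$ lacks. Witnesses exist
because $\chi^{-1}(c)$ is an extent. Once every attribute has been
given a \emph{height}, we denote by $\Top(\chi,g,c)$ the set of
witnesses of maximal height. We choose the heights at random, in the
spirit of the isolation method of Valiant and Vazirani~\cite{vv}. The
maximal height then serves as an estimate for the logarithm of the
number of witnesses. Put
\[
  \lambda\coloneqq\lceil\log N\rceil+1,\qquad
  \kappa\coloneqq\lceil\log(16qN)\rceil,
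\]
and call $\chi$ \emph{good} if $\abs{\Top(\chi,g,c)}\leq\kappa$ for all
$g$ and all $c\neq\chi(g)$.

\begin{lemma}[Heights]\label{lem:heights}
  There are heights in $\{0,\dots,\lambda\}$ for which at least half of
  the $q$-colorings of $G$ are good.
\end{lemma}
\begin{proof}
  Choose the heights independently, each being at least $j$ with
  probability $2^{-j}$. Some height exceeds $\lambda$ with probability
  at most $N2^{-\lambda-1}\leq1/4$.

  Let $W\subseteq M$ be nonempty, and let $W_j$ be the set of its
  elements of height at least $j$. Each element of $W_j$ belongs to
  $W_{j+1}$ with probability $1/2$, independently. For $k\geq1$, the
  expected number of $j$ with $\abs{W_j}=k$ is therefore at most
  $1/(1-2^{-k})\leq2$. Given $\abs{W_j}=k$, the set $W_{j+1}$ is empty
  with probability $2^{-k}$. Hence $W$ has exactly $k$ highest elements
  with probability at most $2^{1-k}$, and more than $\kappa$ with
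  probability at most $2^{1-\kappa}\leq1/(8qN)$.

  It follows that a fixed coloring fails to be good with probability at
  most $1/8$. By Markov's inequality, more than half of the colorings
  fail with probability at most $1/4$. So suitable heights exist.\qed
\end{proof}

We fix such heights. A \emph{record} is a tuple
$R=(g,a,b,X_1,\dots,X_q)$, where $g\in G$, the colors $a,b\in[q]$ are
distinct, and each $X_c$ is a nonempty set of at most $\kappa$
attributes of a common height $\ell_c$. Its \emph{type} is
$(a,b,\ell_1,\dots,\ell_q)$ and its \emph{level} is
$\ell_1+\dots+\ell_q$. A coloring $\chi$ has on $R$ the
\begin{itemize}
\item \textbf{value 0}, if $\chi(g)=a$ and $\Top(\chi,g,b)=X_b$,
\item \textbf{value 1}, if $\chi(g)=b$ and $\Top(\chi,g,c)=X_c$ for all
  $c\neq b$.
\end{itemize}
In all other cases it has no value on $R$. A record \emph{separates} a
set $\Lambda$ of colorings if both values occur in $\Lambda$. The set
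$\Lambda$ \emph{shatters} a set of records if every assignment of the
values $0$ and $1$ to these records is attained by a member of
$\Lambda$.

If $\sigma$ and $\tau$ are good colorings with
$a\coloneqq\sigma(z)\neq b\coloneqq\tau(z)$, we write
$R(\sigma,\tau,z)$ for the record $(z,a,b,X_1,\dots,X_q)$ with
$X_b=\Top(\sigma,z,b)$ and $X_c=\Top(\tau,z,c)$ for $c\neq b$. On it,
$\sigma$ has the value $0$ and $\tau$ has the value $1$.

\begin{lemma}[Records of Least Level]\label{lem:key}
  Let $\Lambda$ be a set of good colorings that shatters $T=T(q,t)$
  records of the same type. If no record of smaller level separates
  $\Lambda$, then $\K$ has a $t$-cube.
\end{lemma}
\begin{proof}
  Let the records be $R_i=(g_i,a,b,X_1^i,\dots,X_q^i)$ for $i\in[T]$,
  with heights $\ell_1,\dots,\ell_q$. Choose $\sigma\in\Lambda$ with
  the value $0$ on all of them and $\tau\in\Lambda$ with the value $1$
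  on all of them. On $C\coloneqq\{g_1,\dots,g_T\}''$, the coloring
  $\sigma$ is constantly $a$ and $\tau$ is constantly $b$. Put
  $\rho_b\coloneqq\sigma$, and $\rho_c\coloneqq\tau$ for $c\neq b$, so
  that $X_c^i=\Top(\rho_c,g_i,c)$ for all $c$ and $i$.

  Let $z\in C$. By \eqref{eq:closure}, a witness for $(\rho_c,z,c)$ is
  a witness for $(\rho_c,g_i,c)$ for some $i$. So its height is at most
  $\ell_c$, and in case of equality it belongs to $X_c^i$. On the other
  hand, $R(\sigma,\tau,z)$ separates $\Lambda$, so its level is at
  least $\ell_1+\dots+\ell_q$. Hence the height $\ell_c$ is attained
  for every $c$, and we conclude:
  \begin{equation}\label{eq:cover}
    \text{for each $c\in[q]$, each $z\in C$ lacks some attribute of }
    X_c^1\cup\dots\cup X_c^T .
  \end{equation}

  For $i\in[T]$ choose $\chi_i\in\Lambda$ with the value $0$ on $R_i$
  and the value $1$ on all other $R_j$. By the definition of witnesses,
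  \begin{align}
    \chi_i(z)=b&\implies z\text{ has all attributes of }X_b^i,
      \label{eq:hybrid1}\\
    \chi_i(z)=c\neq b&\implies z\text{ has all attributes of }X_c^j
      \text{ for all }j\neq i.\label{eq:hybrid2}
  \end{align}
  We verify the conditions of Lemma~\ref{lem:ramsey} for
  $B_c^i\coloneqq X_c^i\setminus\bigcup_{j\neq i}X_c^j$.
  \begin{enumerate}[a)]
  \item For $j\neq i$, the object $g_j$ has all attributes of $X_b^i$
    by \eqref{eq:hybrid1}, and it lacks all attributes of $X_b^j$. So
    these sets are disjoint and $B_b^i=X_b^i$. Now \eqref{eq:cover}
    gives $\Gamma_b(z)\neq\emptyset$.
  \item Let $i\in\Gamma_b(z)$ and $c\coloneqq\chi_i(z)$. Then $c\neq b$
    by \eqref{eq:hybrid1}. By \eqref{eq:hybrid2}, $z$ lacks no
    attribute of any $X_c^j$ with $j\neq i$. By \eqref{eq:cover} it
    therefore lacks an attribute of $B_c^i$. Thus $\Gamma_c(z)=\{i\}$.
  \item If $g_i$ lacks an attribute $m\in X_c^j$, then $m$ is a witness
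    of height $\ell_c$ for $(\rho_c,g_i,c)$, so $m\in X_c^i$. Hence
    $g_i$ lacks no attribute of $B_c^j$ for $j\neq i$, that is,
    $\Gamma_c(g_i)\subseteq\{i\}$.\qed
  \end{enumerate}
\end{proof}

\subsection{Removing Separating Records}

Colorings are only partial functions on records, so the Sauer--Shelah
lemma does not apply. We use the following variant of the
quasi-polynomial disambiguation argument from~\cite{ahhm}.

\begin{lemma}[Thinning]\label{lem:thin}
  Let $\mathcal{R}$ be a set of at most $P$ records, where $P\geq1$,
  and let $\Lambda$ be a nonempty set of colorings that shatters no $T$
  of them. Then some $\Lambda^*\subseteq\Lambda$ is separated by no
  record of $\mathcal{R}$ and satisfies
  \[
    \abs{\Lambda^*}\geq\tfrac12\,(2P)^{-T\log(P+1)}\,\abs{\Lambda}.
  \]
\end{lemma}
\begin{proof}
  Let $\sh(\Lambda)$ be the number of subsets of $\mathcal{R}$ that
  $\Lambda$ shatters. Then $1\leq\sh(\Lambda)\leq(P+1)^T$. Suppose that
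  $R\in\mathcal{R}$ separates $\Lambda$, and let $\Lambda_0$ and
  $\Lambda_1$ consist of the members with the values $0$ and $1$ on
  $R$. A set that is shattered by $\Lambda_0$ or by $\Lambda_1$ omits
  $R$ and is shattered by $\Lambda$. If it is shattered by both, then
  $\Lambda$ also shatters its union with $\{R\}$. Hence
  $\sh(\Lambda_0)+\sh(\Lambda_1)\leq\sh(\Lambda)$, and we can choose
  $v$ with $\sh(\Lambda_v)\leq\sh(\Lambda)/2$.

  If $\abs{\Lambda_v}\geq\abs{\Lambda}/(2P)$, replace $\Lambda$ by
  $\Lambda_v$. Otherwise replace it by $\Lambda\setminus\Lambda_v$. In
  both cases the new set is nonempty and not separated by $R$, so the
  process ends after at most $P$ steps. Steps of the first kind halve
  $\sh$ and occur at most $T\log(P+1)$ times. All steps of the second
  kind together keep a fraction of at least
  $(1-\frac{1}{2P})^P\geq\frac12$.\qed
\end{proof}

\begin{proof}[of Theorem~\ref{thm:count}]
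  For an extent $C$, the context $\K[C,M]$ has no $t$-cube either. So
  it suffices to count the $q$-colorings of $G$, and we may assume that
  there is at least one. Let $\Lambda$ be the set of good colorings.
  There are at most $q^2(\lambda+1)^q=O(\log^qN)$ types. Each type has
  at most $P\coloneqq N(N+1)^{q\kappa}$ records, and
  $\log P=O(\log^2N)$.

  We go through the types in order of nondecreasing level and shrink
  $\Lambda$ so that no record of an already treated type separates it.
  By Lemma~\ref{lem:key}, the current set $\Lambda$ does not shatter
  $T$ records of the next type. By Lemma~\ref{lem:thin}, this type can
  be treated at the cost of a factor $2^{O(\log^4N)}$ in
  $\abs{\Lambda}$.

  In the end no record separates $\Lambda$. Two distinct good colorings
  $\sigma,\tau$ are separated by some $R(\sigma,\tau,z)$, so only one
  coloring is left. Hence there were $2^{O(\log^{q+4}N)}$ good
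  colorings, and Lemma~\ref{lem:heights} completes the proof.\qed
\end{proof}

\section{Finding Ordinal Motifs}

A bound on the number of solutions does not yet give an algorithm,
since a search may run into many dead ends. We avoid these by applying
Theorem~\ref{thm:count} to the extents that are generated by few
objects. Until Theorem~\ref{thm:main}, we fix $q,t\geq2$ and assume
that $\K$ has no $t$-cube. Put
\[
  d\coloneqq\lfloor\gamma\log^{q+4}N\rfloor+1,
  \qquad\text{so that}\qquad N^{O(d)}=2^{O(\log^{q+5}N)} .
\]
A map $Y\to[q]$ with $Y\subseteq G$ is \emph{extendable} if it is the
restriction of a $q$-coloring of $Y''$. Theorem~\ref{thm:count} shows:
\begin{equation}\label{eq:few}
  \text{on each set $Y\subseteq G$ there are fewer than $2^d$
    extendable maps.}
\end{equation}

\subsection{Listing Colorings}

A \emph{search tree} is a rooted tree in which every inner node queries
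a variable, the edges to its children carry distinct values from $[q]$,
and no variable is queried twice on a path from the root. Each leaf
thus determines a partial assignment. A \emph{box} consists of a set of
variables and of two distinct values for each of them. It is
\emph{realized} if every way of choosing one of the two values for each
of its variables is contained in the assignment of some leaf. The next
lemma is the usual induction behind Sauer--Shelah bounds for several
values, cf.~\cite{natarajan}.

\begin{lemma}[Search Trees]\label{lem:tree}
  Consider a search tree over $V$ variables. If every realized box has
  at most $k$ variables, then the tree has at most $(Vq^2+1)^k$ leaves.
\end{lemma}
\begin{proof}
  It suffices to show that there are at least as many realized boxes as
  leaves. A single leaf realizes the empty box. Otherwise, let the root
  query $x$. A box that is realized by exactly $j\geq1$ of the subtrees
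  below the root does not involve $x$. The whole tree realizes this box
  and $\binom{j}{2}$ extensions of it by $x$. Since
  $1+\binom{j}{2}\geq j$, the claim follows by induction.\qed
\end{proof}

\begin{proposition}[Listing Colorings]\label{prop:list}
  If $\K$ has no $t$-cube, then in time $N^{O(d)}$ one can list all
  $q$-colorings of $G$ and of all extents $Y''$ with
  $1\leq\abs{Y}\leq d$.
\end{proposition}
\begin{proof}
  We treat these $N^{O(d)}$ extents in order of nondecreasing size. For
  the current extent $D$ we build a search tree that colors the objects
  of $D$ in a fixed order. A node with the partial assignment $\psi$ is
  kept iff the following holds for every subset $Y$ of its domain with
  $1\leq\abs{Y}\leq d$:
  \begin{enumerate}[i)]
  \item If $Y''\neq D$, then $\psi|_Y$ is extendable.
  \item If $\psi$ is constant on $Y$, then it is constant on the
    intersection of $Y''$ with its domain.
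  \end{enumerate}
  The first test uses the list for the smaller extent $Y''$. Every
  restriction of a $q$-coloring of $D$ passes both tests. So we obtain
  all $q$-colorings of $D$ by checking the leaves.

  Suppose that a realized box has more than $dq^2$ variables. Then
  $d+1$ of them have the same two values $a,b$. Write their set as
  $Y\cup\{y\}$ with $\abs{Y}=d$. Some leaf assigns $a$ to all of $Y$
  and $b$ to $y$. By ii) we get $y\notin Y''$ and thus $Y''\neq D$. By
  i), all $2^d$ maps $Y\to\{a,b\}$ are then extendable, contrary to
  \eqref{eq:few}. By Lemma~\ref{lem:tree} the tree has $N^{O(d)}$
  leaves. Its depth is at most $N$, and each node takes time
  $N^{O(d)}$.\qed
\end{proof}

\subsection{Measuring into Split Scales}

A scale-measure into a split scale need not be a coloring. However, the
pre-image of each extent is colored by the parts of that extent. Our
search makes choices only within these colorings.

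\begin{proposition}[Extending Scale-Measures]\label{prop:extend}
  Let $\Scon$ be a fixed split scale and $q=q(\Scon)$. If $\K$ has no
  $t$-cube, then $\ESM(\Scon)$ can be decided, and an extension found
  if there is one, in time $N^{O(d)}$.
\end{proposition}
\begin{proof}
  Number the parts of each extent of $\Scon$. By
  Proposition~\ref{prop:list} we can test all maps on at most $d$
  objects for extendability. The search keeps for each $g\in G$ an
  extent $L(g)$ of $\Scon$ as the set of its possible values. Initially
  $L(g)=\{\pi(g)\}''$ if $\pi(g)$ is defined, and $L(g)=G_{\Scon}$
  otherwise. Each node performs the following steps.
  \begin{description}
  \item[Propagation:] For $E\in\Ext(\Scon)$ let
    $H_E\coloneqq\{g\mid L(g)\subseteq E\}$, and replace $L(g)$ by
    $L(g)\cap E$ for all $g\in H_E''$. Repeat this until nothing
    changes. Reject if some $L(g)$ is empty.
  \item[Termination:] If every $L(g)$ is an object extent, the node is
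    a leaf. It accepts iff $L(g)=\{\pi(g)\}''$ wherever $\pi$ is
    defined.
  \item[Branching:] Otherwise choose $g$ such that $E\coloneqq L(g)$
    has at least two parts, and query the variable $(g,E)$. The child
    for the value $i$ replaces $L(g)$ by the $i$th part of $E$.
  \item[Pruning:] For each $E$, the values given to the variables
    $(g,E)$ on the path to a child form a partial map from $G$ to
    $[q]$. Discard the child if, for some $E$, a restriction of this
    map to $d$ objects is not extendable.
  \end{description}

  \emph{Soundness.} At an accepting leaf choose $\sigma(g)$ with
  $\{\sigma(g)\}''=L(g)$, taking $\pi(g)$ where it is defined. For each
  extent $E$ we have $\sigma^{-1}(E)=H_E$, and $H_E''=H_E$ because the
  propagation has stopped. So $\sigma$ is a scale-measure that extends
  $\pi$.

  \emph{Completeness.} Let $\sigma$ be a scale-measure that extends
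  $\pi$. Initially $\sigma(g)\in L(g)$ for all $g$. Propagation
  preserves this, since $H_E\subseteq\sigma^{-1}(E)$ implies
  $H_E''\subseteq\sigma^{-1}(E)$. When branching, we follow the part
  that contains $\sigma(g)$. This path is never pruned. Indeed, let $E$
  have at least two parts, and give each $g\in\sigma^{-1}(E)$ the
  number of the part that contains $\sigma(g)$. This is well defined
  because $\Scon$ is split. The fibers are pre-images of parts or of
  $\emptyset$, which is an extent as the intersection of two parts. So
  we have a $q$-coloring of the extent $\sigma^{-1}(E)$, and all its
  restrictions are extendable. At the end of the path we have
  $\pi(g)\in L(g)\subseteq\{\pi(g)\}''$ wherever $\pi$ is defined.
  Hence the leaf accepts.

  \emph{Running time.} The sets $L(g)$ only shrink. So propagation
  takes polynomial time, and no variable is queried twice on a path.
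  The nodes that are not discarded thus form a search tree over at most
  $N\abs{\Ext(\Scon)}$ variables. A realized box with
  $d\,\abs{\Ext(\Scon)}$ variables would have $d$ variables with the
  same $E$. By the pruning rule, these would give $2^d$ extendable maps
  on one set, contrary to \eqref{eq:few}. By Lemma~\ref{lem:tree} there
  are $N^{O(d)}$ nodes, and each takes time $N^{O(d)}$.\qed
\end{proof}

We now drop the assumption on $\K$ and obtain the main result.

\begin{theorem}[Ordinal Motifs of Split Scale]\label{thm:main}
  Let $\Scon$ be a fixed split scale and $q=q(\Scon)$. For arbitrary
  contexts of size $N$, the following problems can be decided
  deterministically in time $2^{O(\log^{q+5}N)}$:
  \begin{enumerate}[i)]
  \item $\DSM(\Scon)$, provided that $\Scon$ has a rest object,
  \item $\DCM(\Scon)$.
  \end{enumerate}
  In the positive case a scale-measure is found in the same time.
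\end{theorem}
\begin{proof}
  \begin{enumerate}[i)]
  \item Let $t\coloneqq\max\{2,\abs{G_{\Scon}}\}$ and search for a
    $t$-cube. If there is one, Proposition~\ref{prop:cubes} gives a
    surjective scale-measure. Otherwise apply
    Proposition~\ref{prop:extend} to each of the at most $N^t$
    bijections $\pi$ from a subset of $G$ onto $G_{\Scon}$. A
    scale-measure is surjective iff it extends one of them.
  \item Let $\K^+$ arise from $\K$ by adding an attribute that all
    objects have, and then an object without attributes. Its extents
    are those of $\K$ and the new object set. Form $\Scon^+$ in the
    same way. It is split, has a rest object, and satisfies
    $q(\Scon^+)=q$. Under a surjective scale-measure from $\K^+$ onto
    $\Scon^+$, the pre-image of $G_{\Scon}$ is a proper extent of
    $\K^+$ and hence an extent $C$ of $\K$. The restriction to $C$
    shows that $\Scon$ is a concept motif of $\K$. Conversely, a
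    surjective scale-measure from $\K[C,M]$ onto $\Scon$ extends to one
    from $\K^+$ onto $\Scon^+$, by sending all other objects to the new
    rest object. So i) applies.\qed
  \end{enumerate}
\end{proof}

\section{Hard Ordinal Motif Problems}

In this section we show that neither assumption in
Theorem~\ref{thm:main}~i) can be omitted, and that
Proposition~\ref{prop:extend} has a converse for every scale. All
reductions use one construction. For fixed $r\geq2$ it is NP-complete
to decide whether a hypergraph $\mathcal{H}=(V,\mathcal{E})$ with
nonempty edges is \emph{$r$-colorable}, that is, whether some
$f\colon V\to[r]$ is constant on no edge~\cite{lovasz,gj}.

The context $\K_{\mathcal{H}}$ has the objects $p_i$, $x_v$ and
$y_{e,i}$, for $i\in[r]$, $v\in V$ and $e\in\mathcal{E}$. Indices $i$
are read modulo $r$. We describe the attributes by their extents:
\begin{align*}
  A_i&\coloneqq\{p_i\}\cup\{x_v\mid v\in V\}\cup
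       \{y_{e,i-1},y_{e,i}\mid e\in\mathcal{E}\},\\
  A_{i,v}&\coloneqq A_i\setminus
       \bigl(\{x_v\}\cup\{y_{e,i}\mid v\in e\}\bigr).
\end{align*}
The attributes of $p_i$ are exactly $A_i$ and the $A_{i,v}$. Hence
$\{p_i,p_j\}''$ is the whole object set for $i\neq j$, and
\begin{equation}\label{eq:gadget}
  y_{e,i}\in\{p_{i+1}\}''\qquad\text{and}\qquad
  y_{e,i}\in\bigl(\{p_i\}\cup\{x_v\mid v\in e\}\bigr)'' .
\end{equation}
If $f$ is constant on no edge, then the objects are partitioned by the
extents
\begin{equation}\label{eq:classes}
  Z_i\coloneqq A_i\cap\bigcap_{f(v)\neq i}A_{i,v}
  =\{p_i\}\cup\{x_v\mid f(v)=i\}\cup\{y_{e,i-1}\mid e\in\mathcal{E}\}.
\end{equation}

The first consequence is a counterpart, for incidence tables, of the
hardness of half-space separation~\cite{seiffarth}. It concerns split
scales without a rest object.

\begin{proposition}[Nominal Scales]\label{prop:nominal}
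  The context $\K_{\mathcal{H}}$ has a surjective scale-measure onto
  $\mathbb{N}_r$ iff $\mathcal{H}$ is $r$-colorable. Hence
  $\DSM(\mathbb{N}_r)$ is NP-complete for each $r\geq2$.
\end{proposition}
\begin{proof}
  One direction is \eqref{eq:classes}. Conversely, the fibers of a
  surjective scale-measure $\chi$ are proper extents. So the $p_i$ have
  distinct values, and we may assume $\chi(p_i)=i$. By
  \eqref{eq:gadget} we have $\chi(y_{e,i})=i+1$, and therefore not all
  $x_v$ with $v\in e$ have the value $i$.\qed
\end{proof}

\begin{theorem}[Dichotomy without Cubes]\label{thm:dichotomy}
  Fix a scale $\Scon$ and $t\geq2$. On contexts without a $t$-cube,
  $\ESM(\Scon)$ can be decided in quasi-polynomial time if $\Scon$ is
  split, and is NP-complete otherwise.
\end{theorem}
\begin{proof}
  The first case is Proposition~\ref{prop:extend}. If $\Scon$ is not
  split, some extent has two parts with a common object $u$. Let $E$ be
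  a minimal extent in which at least two parts contain $u$, and let
  $\{w_1\}'',\dots,\{w_r\}''$ be all parts of $E$ that contain $u$. For
  $i\neq j$, the sets $\{w_i\}''$ and $\{w_j\}''$ are also parts of
  $\{w_i,w_j\}''\subseteq E$. Thus $\{w_i,w_j\}''=E$, and every extent
  of $\Scon$ contains none, one or all of the $w_i$.

  We reduce from $r$-colorability. Add to $\K_{\mathcal{H}}$ an object
  $o$ that has all attributes, and then an attribute that no object
  has. The new extents are $\emptyset$ and the sets $Z\cup\{o\}$ with
  $Z\in\Ext(\K_{\mathcal{H}})$. No two nonempty extents are disjoint,
  so there is no cube. Put $\pi(o)\coloneqq u$, $\pi(p_i)\coloneqq w_i$
  and $\pi(y_{e,i})\coloneqq w_{i+1}$. We claim that $\mathcal{H}$ is
  $r$-colorable iff $\pi$ extends to a scale-measure.
  \begin{compactenum}
  \item[$\Rightarrow$] Extend $\pi$ by sending the set $Z_i$ of
    \eqref{eq:classes} to $w_i$. An extent of $\Scon$ without $u$
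    contains no $w_i$ and has an empty pre-image. Any other extent has
    as its pre-image $\{o\}$, some $Z_i\cup\{o\}$, or all objects.
    These sets are extents.
  \item[$\Leftarrow$] Let $\sigma$ be an extension. We have
    $x_v\in\{p_1,p_2\}''$ and $o\in\{x_v\}''$. By
    \eqref{eq:continuous}, $\sigma(x_v)\in E$ and
    $u\in\{\sigma(x_v)\}''$. So there is an $f(v)\in[r]$ with
    $\sigma(x_v)\in\{w_{f(v)}\}''$. If $f$ had the constant value $i$
    on an edge $e$, then \eqref{eq:gadget} and \eqref{eq:continuous}
    would give $w_{i+1}=\sigma(y_{e,i})\in\{w_i\}''$. This is
    impossible, as distinct parts are incomparable.\qed
  \end{compactenum}
\end{proof}

Two additional scale objects can take over the role of the prescribed
values. Let $\Scon_6$ have the objects $\alpha,\beta,u,s_1,s_2,\bot$
and the attribute extents
\[
  \{\alpha\},\quad\{\beta\},\quad\{\alpha,u\},\quad\{u,s_1\},\quad
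  \{u,s_2\},\quad\{\alpha,\beta,u,s_1,s_2\}.
\]
This scale has the rest object $\bot$ and is not split.

\begin{proposition}[A Hard Scale with a Rest Object]\label{prop:six}
  $\DSM(\Scon_6)$ is NP-complete.
\end{proposition}
\begin{proof}
  Take $\K_{\mathcal{H}}$ with $r=2$, and let $G$ consist of its
  objects and four new objects $a,b,o,z$. As attribute extents take
  $\{a\}$, $\{b\}$, $\{a,o\}$, $G\setminus\{z\}$ and all sets
  $A_i\cup\{o\}$ and $A_{i,v}\cup\{o\}$. The extents are then
  \[
    \emptyset,\quad\{a\},\quad\{b\},\quad\{o\},\quad\{a,o\},\quad
    G\setminus\{z\},\quad G
  \]
  and the sets $Z\cup\{o\}$ for the proper extents $Z$ of
  $\K_{\mathcal{H}}$. We claim that $\mathcal{H}$ is $2$-colorable iff
  this context has a surjective scale-measure onto $\Scon_6$.
  \begin{compactenum}
  \item[$\Rightarrow$] Send $a,b,o,z$ to $\alpha,\beta,u,\bot$, and
    send $Z_i$ to $s_i$.
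  \item[$\Leftarrow$] Let $\sigma$ be a surjective scale-measure. The
    nonempty extent $\sigma^{-1}(u)$ lies in two incomparable extents,
    the pre-images of $\{u,s_1\}$ and $\{u,s_2\}$. So it is neither
    $\{a\}$ nor $\{b\}$, and it contains $o$. Then
    $\sigma^{-1}(\alpha)$ and $\sigma^{-1}(\beta)$ are $\{a\}$ and
    $\{b\}$ in some order. The pre-image of $\{\alpha,u\}$ contains $o$
    and exactly one of $a,b$, so it is $\{a,o\}$. Hence
    $\sigma^{-1}(u)=\{o\}$. The pre-image of
    $\{\alpha,\beta,u,s_1,s_2\}$ is a proper extent containing $a$ and
    $b$, so it is $G\setminus\{z\}$. Thus $\sigma^{-1}(s_1)$ and
    $\sigma^{-1}(s_2)$ partition the objects of $\K_{\mathcal{H}}$.
    Both are nonempty extents of $\K_{\mathcal{H}}$, because their
    unions with $\{o\}$ are extents. Now
    Proposition~\ref{prop:nominal} applies.\qed
  \end{compactenum}
\end{proof}

\section{Applying the Results to Standard Scales}

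The experiments in~\cite{motifs,explanations} use the five families of
standard scales. Several scales are combined by the
\emph{semi-product}~\cite{fca-book}, whose extents are the Cartesian
products of extents of the factors. All these motifs fall under our
results.

\begin{corollary}[Standard Scales]
  Let $\Scon$ be a fixed nominal, ordinal, interordinal, contranominal
  or crown scale, or a fixed semi-product of such scales. Let
  $\Scon_\bot$ arise from $\Scon$ by adding an object without
  attributes. Then $\DCM(\Scon)$ and $\DSM(\Scon_\bot)$ can be decided
  in quasi-polynomial time. For fixed $t$, so can $\DSM(\Scon)$ on
  contexts without a $t$-cube.
\end{corollary}
\begin{proof}
  In an ordinal scale every extent is an object extent. In the other
  four families all singletons are extents. So these scales are split.
  The object extents of a semi-product are the products of object
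  extents, and a product of disjoint unions is a disjoint union of
  products. So $\Scon$ is split. A proper extent of $\Scon_\bot$ is an
  extent of $\Scon$ with the same parts, and the full extent is the
  object extent of the new object. So $\Scon_\bot$ is split as well.
  The first claim now follows from Theorem~\ref{thm:main}. For the
  second, apply Proposition~\ref{prop:extend} to all bijections from a
  subset of $G$ onto $G_{\Scon}$.\qed
\end{proof}

The argument does not use the heredity of a family of scales, which
in~\cite{motifs} is the means of saving computations. Crowns, which are
not hereditary, therefore need no special treatment. Moreover, if all
singletons of a fixed scale are extents, then its scale-measures are
colorings. On contexts without a $t$-cube, for fixed $t$,
Proposition~\ref{prop:list} then lists all global occurrences of the
motif in quasi-polynomial time.

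\section{Discussion and Conclusion}

For a fixed split scale, large cubes are the only obstacle to finding
scale-measures in quasi-polynomial time. A large cube, in turn,
contains every small motif. Allowing the motif to choose its concept,
or giving it a rest object, thus turns the obstacle into a solution.
The scale has to be fixed for this: the scales in the hardness proof
for DSM in~\cite{motifs} are split and have a rest object, but they
grow with the input.

Our results leave three questions open. First, we do not obtain
polynomial time, and we do not know whether the bound in
Theorem~\ref{thm:count} can be made polynomial. Its degree would have
to grow with $t$. The direct sum of $k$ copies of $\mathbb{I}_n$, whose
extents consist of one interval from each copy, has $(2n)^k$ many
$2$-colorings. It has no $(2k+1)$-cube, since three classes of a cube
cannot all meet one copy.

Second, Theorem~\ref{thm:dichotomy} classifies the extension problem on
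contexts without cubes, but we have not classified $\DSM(\Scon)$ for
all scales with a rest object. Proposition~\ref{prop:six} shows only
that hard cases exist among those that are not split.

Third, the constants in our bounds come from Ramsey's theorem, so the
algorithms are not meant to be run as they stand. Their ingredients are
simple, namely closure computations and a table of colorings of small
concepts. It would be worthwhile to test how deep this table has to be
on real data.

\end{document}
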